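\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{assumption}{Assumption A1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dom}{S^{\kappa}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\bf When Do Information Costs Predict Choice across Menus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An analyst knows an agent's cost of information and observes her state-dependent choices from one menu. Lipnowski and Ravid show that, for regular, finite, smooth costs with infinite boundary slopes, the observations that determine choice in every submenu are weak* dense. Here regularity means strict monotonicity, at least as many states as actions, and a feasible set with an interior. I show that, for regular costs, such observations are \emph{uniformly} dense under any one of three conditions: the prior is purely atomic, the cost is insensitive to rare events, or the cost is smooth. The first two conditions involve no differentiability and make such observations generic. With three or more actions, regularity alone suffices exactly for purely atomic priors. With finitely many states and a regular cost, almost every feasible observation determines choice in every submenu.
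\end{abstract}

\section{Introduction}

Models of rational inattention \citep{sims} explain random choice by the cost of learning about a payoff-relevant state. Much of the work on these models tries to determine that cost, either from behavior \citep{cd15,ddmo,denti} or from axioms \citep{pst}. \citet{lr}, henceforth LR, ask what an analyst could predict if he knew the cost but not the agent's utility. Their Theorem~1 says that within one menu he can predict almost nothing. Their Theorem~2 says that across menus he can often predict everything: a dense set of state-dependent stochastic choice rules (SCRs) \emph{yield unique subset predictions}, meaning that they determine the agent's behavior in every submenu. This paper asks how common such SCRs are, and which assumptions they depend on.

Both of LR's theorems assume a regularity condition, called A1. It requires a strictly monotone cost, at least as many states as actions, and a set of feasible SCRs with an interior. Their Theorem~2 also requires the cost to be finite on all finite experiments, to be differentiable in a suitable sense, and to have infinite slopes at the boundary. These requirements exclude kinks and capacity constraints. The theorem's conclusion is weak* density, which is a weak notion when there are many states. Under an atomless prior, even the deterministic SCRs are weak* dense.

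My main result, Theorem~\ref{thm:main}, weakens the hypotheses and strengthens the conclusion. Under A1, the SCRs yielding unique subset predictions are \emph{uniformly} dense in the feasible set if any one of three conditions holds. The first is that the prior is purely atomic, as it is with finitely or countably many states. In this case none of LR's additional requirements is needed. The second is that changing behavior on a rare event has little effect on the cost. This holds for every finite continuous cost, under any prior. The third is LR's differentiability, required only at interior SCRs. Under the first two conditions the SCRs in question are also generic in the sense of Baire category.

Theorem~\ref{thm:counter} shows that the first condition identifies exactly the priors for which A1 is enough. Suppose there are at least three actions and the prior is not purely atomic. Then some posterior separable cost satisfying A1 makes the SCRs yielding unique subset predictions weak* \emph{nowhere} dense.

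With finitely many states, Theorem~\ref{thm:finite} replaces density with full measure and removes the requirement that states be as numerous as actions. Under the other two parts of A1, almost every feasible SCR determines choice in every submenu that has no more actions than there are states. For posterior separable costs, Proposition~\ref{prop:ps} settles the larger submenus as well.

The closest earlier results, to my knowledge, are LR's own. Uniqueness of optimal behavior under mutual information goes back to \citet{cd13} and \citet{mm}. LR extend it to strictly monotone costs using linear independence, and I use their argument. First-order conditions linking utility to choice are developed by \citet{cdl} for posterior separable costs and by \citet{bdp} for a larger class. \citet{dm} show that certain kinks in a posterior separable cost are visible in preferences over menus. \citet{kz} study identification in a discrete-choice model of inattention in which payoffs vary. Here, payoffs are fixed and the analyst sees a single SCR.

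The proofs rest on one device. LR begin with a generic utility and follow the behavior it induces, which they control only in the weak* topology. I select the utility by minimizing the value of the grand menu minus a small multiple of the value of a submenu. At a minimizer, any indifference in the submenu reappears in the grand menu, where strict monotonicity can exclude it. The tools around this device are classical. They are the optimality condition for a difference of convex functions \citep{toland}, the variational principles of \citet{stegall} and \citet{bp}, and the contact-set method of Alexandrov, Bakelman, and Pucci. The Baire category step adapts the usual proof of generic differentiability on dual spaces \citep[see][]{collier,phelps}.

\section{Model}\label{sec:model}

The model is LR's. There is a finite set $A$ of at least two actions, a compact metric state space $\Omega$, and a full-support prior $\mu_0$ with expectation operator $\E$. The prior is \textbf{purely atomic} if some countable set has probability one. A utility is a vector $u\in L^1(\mu_0)^A$.

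\paragraph{\emph{Information Costs.}}
An information policy is a distribution $p$ over posteriors with mean $\mu_0$. It is \textbf{simple} if its support is finite. Write $p\succeq q$ if $p$ is a mean-preserving spread of $q$, and $p\succ q$ if also $p\ne q$. The cost $C$ maps policies to $[0,\infty]$. It is convex, weak* lower semicontinuous, $\succeq$-monotone, and somewhere finite. It is \textbf{strictly monotone} if $C(p)>C(q)$ whenever $p\succ q$ and $C(q)<\infty$. It is \textbf{posterior separable} if $C(p)=\int c\,dp$ for a convex lower semicontinuous $c$.

\paragraph{\emph{Stochastic Choice Rules.}}
The set $S$ of SCRs consists of the nonnegative $s\in L^\infty(\mu_0)^A$ with $\sum_a s_a=\one$. Under $s$, action $a$ has probability $p^s_a=\E[s_a]$. If $p_a^s>0$, it reveals the posterior $\mu^s_a$ with density $s_a/p^s_a$. The cheapest policy that induces $s$ is $p^s=\sum_a p^s_a\delta_{\mu^s_a}$, and the indirect cost $\kappa(s)=C(p^s)$ is convex and weak* lower semicontinuous. Moreover, $s\mapsto p^s$ is weak* continuous, and for $\tau\in(0,1)$,
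\begin{equation}\label{eq:mix}
(1-\tau)p^s+\tau p^t\succeq p^{(1-\tau)s+\tau t},
\end{equation}
strictly so if $s_a$ and $t_a$ are linearly independent for some $a$. These facts are LR's Lemmas 1, 2, and 5. The set $\Dom=\{\kappa<\infty\}$ of \textbf{feasible} SCRs contains every constant SCR.

Adding the same function to every $u_a$ does not affect choice. So fix an action $a_0$ and normalize $u_{a_0}=0$. Utilities then form the separable Banach space $X=L^1(\mu_0)^{A\setminus\{a_0\}}$. Dropping the coordinate $a_0$ embeds $S$ in $X^*$, with pairing $\pair us=\E[\sum_a u_as_a]$ and norm $\|s\|=\max_{a\ne a_0}\|s_a\|_\infty$. The norm topology is called \textbf{uniform}. An SCR is \textbf{interior} if it lies in the interior of $\Dom$ in $X^*$. Set $\kappa=\infty$ off $S$.

\paragraph{\emph{Menus and Predictions.}}
A menu is a nonempty set $B\subseteq A$, and $S_B$ is the set of SCRs that use only actions in $B$. Define the value of $B$ and the \textbf{regret} of $t\in S_B$ by
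\[
V_B(u)=\max_{t\in S_B}\big[\pair ut-\kappa(t)\big],\qquad R_B(t,u)=V_B(u)-\pair ut+\kappa(t).
\]
Write $V=V_A$. Each $V_B$ is convex and Lipschitz, and $V_B\le V$. By conjugate duality, the set of maximizers is the subdifferential $\partial V_B(u)\subseteq X^*$ (LR, Lemma~7).

A utility $u$ \textbf{rationalizes} $s$ if $s\in\partial V(u)$. The SCR $s$ is \textbf{uniquely rationalizable} if $\partial V(u)=\{s\}$ for some $u$. Say that $s$ \textbf{pins down} the menu $B$ if
\[
\bigcup\big\{\partial V_B(u):\ u\text{ rationalizes }s\big\}
\]
has exactly one element. It \textbf{yields unique subset predictions} if it pins down every menu. LR's regularity condition is the following.

\begin{assumption}
(i) $C$ is strictly monotone. (ii) $|\Omega|\ge|A|$. (iii) An interior SCR exists.
\end{assumption}

LR state (iii) relative to $S$, which is equivalent because $S$ is the closure of its interior. Under (iii), convexity makes the interior SCRs uniformly dense in $\Dom$. Being convex and lower semicontinuous on a Banach space, $\kappa$ is norm continuous at each of them.

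\section{Comparing Menus}\label{sec:compare}

Call $s$ \textbf{independent on} $B$ if the family $(s_a)_{a\in B}$ is linearly independent, and \textbf{independent} if this holds for $B=A$. The first lemma is a menu-by-menu version of LR's uniqueness argument.

\begin{lemma}\label{lem:ind}
\begin{enumerate}[(i)]
\item Let $C$ be strictly monotone, and let $s,s'$ be optimal for the same utility in the same menu. Then $s_a$ and $s'_a$ are linearly dependent for every $a$. If also $s$ is independent on $B$ and $s'_a=s_a$ for all $a\notin B$, then $s'=s$.
\item Suppose some feasible SCR is independent on $B$. Then such SCRs are relatively open and uniformly dense in $\Dom$, and have full measure in $\Dom$ if $\Omega$ is finite. The supposition holds if $|B|\le|\Omega|$ and A1(iii) holds.
\end{enumerate}
\end{lemma}

The second lemma connects a submenu to the grand menu. Given a menu $B$, a weight $\epsilon>0$, and $y\in X^*$, let
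\begin{equation}\label{eq:Phi}
\Phi_y(v)=V(v)-\epsilon V_B(v)-\pair vy.
\end{equation}

\begin{lemma}\label{lem:key}
Let $t\in\partial V_B(u)$ and $s=y+\epsilon t$. Every $v\in X$ satisfies
\begin{equation}\label{eq:key}
V(v)-V(u)-\pair{v-u}s=\Phi_y(v)-\Phi_y(u)+\epsilon R_B(t,v).
\end{equation}
Hence, if $u$ minimizes $\Phi_y$ over $X$, then $y+\epsilon\,\partial V_B(u)\subseteq\partial V(u)$, and $\epsilon R_B(t,v)\le R_A(s,v)$ for all $v$.
\end{lemma}

At a minimizer, then, the grand menu's optimal set contains a shrunken copy of the submenu's optimal set, within uniform distance $\epsilon$ of $y$. Suppose $C$ is strictly monotone, $y$ is independent, and $\epsilon$ is small. Lemma~\ref{lem:ind} then makes the former set a single point, so the latter is a single point too. The difficulty is that $\Phi_y$ need not be convex, and with infinitely many states it need not attain its infimum.

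\section{Cross-Menu Predictions}\label{sec:main}

A small smooth perturbation restores the existence of a minimizer without disturbing this argument. The result strengthens LR's Theorem~1, which assumes A1 and obtains uniqueness in the grand menu only.

\begin{proposition}\label{prop:all}
Suppose $C$ is strictly monotone and some feasible SCR is independent. Then the SCRs that are rationalized by a utility with a unique optimum in every menu are uniformly dense in $\Dom$.
\end{proposition}

The proposition does not yet give a prediction, because two utilities that rationalize the same SCR may disagree in a submenu. Each of two properties of the cost overcomes this problem.

Say the cost is \textbf{insensitive to rare events} if every interior SCR has a uniform neighborhood with the following property. For each $\eta>0$ there is $\delta>0$ such that $|\kappa(s)-\kappa(t)|\le\eta$ whenever $s$ and $t$ lie in the neighborhood and agree outside an event of probability at most $\delta$.

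Every finite continuous $C$ is insensitive to rare events, because $\kappa$ is then uniformly continuous on the weak* compact set $S$. An example is $C(p)=\max_i\int c_i\,dp$, for finitely many continuous, strictly convex $c_i\ge0$. This cost is strictly monotone and typically has kinks. Mutual information is also insensitive to rare events, with or without a capacity constraint, because $x\log x$ is Lipschitz on compact subsets of $(0,1]$.

The second property is LR's notion of smoothness. Write $d^+_xf(x')$ for the one-sided derivative of $f$ at $x$ in the direction $x'-x$. The cost is \textbf{iteratively differentiable} at a simple, finite-cost $p$ if there is a convex lower semicontinuous $c$, with $\int c\,dp$ finite, such that:
\begin{itemize}
\item $d^+_pC(q)=\int c\,d(q-p)$ whenever $C(q)<\infty$;
\item each $\mu$ in the support of $p$ admits $\nabla c_\mu\in L^1(\mu_0)$ with $\int\nabla c_\mu\,d\mu=c(\mu)$ and $d^+_\mu c(\mu')=\int\nabla c_\mu\,d(\mu'-\mu)$ for all posteriors $\mu'$ with bounded density.
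\end{itemize}

\begin{theorem}\label{thm:main}
Suppose A1 holds, along with at least one of the following:
\begin{enumerate}[(a)]
\item the prior is purely atomic;
\item the cost is insensitive to rare events;
\item $C$ is iteratively differentiable at $p^s$ for every interior $s$.
\end{enumerate}
Then the SCRs yielding unique subset predictions are uniformly dense in $\Dom$. Under (a) or (b), they contain a uniformly dense $G_\delta$ subset of the interior of $\Dom$.
\end{theorem}

LR's Theorem~2 obtains weak* density from A1 and a further assumption, A2, which has three parts. The cost must (i) be finite at all simple policies, (ii) be iteratively differentiable at all simple policies whose posteriors have strictly positive densities, and (iii) have infinite slope at the other simple policies. Part (ii) alone implies (c). So Theorem~\ref{thm:main} contains their result, and parts (i) and (iii) can be dropped for every prior. Case (a) also covers the log-likelihood ratio costs of \citet{pst}, which violate A2(i), provided their coefficients are positive and $|\Omega|\ge|A|$.

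Case (c) follows from Proposition~\ref{prop:all}, because smoothness identifies the utility at interior SCRs. In the other cases, the utilities that rationalize SCRs near a given interior point lie in a set with the Radon--Nikodym property. On such a set, a small change in $y$ gives $\Phi_y$ a unique and stable minimizer. Equation~\eqref{eq:key} then identifies the utility and excludes indifference in the submenu.

\section{Beyond Atomic Priors: An Impossibility Result}\label{sec:counter}

One might hope that (b) and (c) are artifacts of the proof. The next result shows that, once the prior has an atomless part, some restriction beyond A1 is needed.

\begin{theorem}\label{thm:counter}
Suppose $|A|\ge3$ and the prior is not purely atomic. Then some posterior separable cost satisfies A1, is finite at every simple policy, and makes the SCRs yielding unique subset predictions weak* nowhere dense in $\Dom=S$.
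\end{theorem}

The cost adds to mutual information a charge for the essential supremum of a weighted posterior density. To make an SCR optimal, the utility must offset this charge with a bonus on the event where the supremum is reached. That event has no atoms, and choice from the grand menu does not reveal how the bonus is spread over it. Choice from a binary menu can be unaffected by the spread only if the SCR satisfies an exact relation. With three actions, the relations for the different pairs contradict each other.

Theorems~\ref{thm:main} and~\ref{thm:counter} together give a characterization.

\begin{corollary}
Suppose $3\le|A|\le|\Omega|$. The following are equivalent:
\begin{enumerate}[(i)]
\item The prior is purely atomic.
\item For every cost satisfying A1, the SCRs yielding unique subset predictions are uniformly dense in $\Dom$.
\item For every cost satisfying A1, they are weak* dense in $\Dom$.
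\end{enumerate}
\end{corollary}

\section{Finitely Many States}\label{sec:finite}

Even a dense $G_\delta$ set can have measure zero. When $\Omega$ is finite, one can measure sets of SCRs by Lebesgue measure on the affine hull of $\Dom$. Let $d\le|\Omega|(|A|-1)$ be the dimension of this hull.

\begin{theorem}\label{thm:finite}
Suppose $\Omega$ is finite.
\begin{enumerate}[(i)]
\item Fix a menu $B$ and $\epsilon\in(0,1)$. For a fraction at least $(1-\epsilon)^d$ of the feasible SCRs $s$, some $t\in S_B$ satisfies
\[
R_B(t,v)\le R_A(s,v)/\epsilon\quad\text{for every utility }v.
\]
\item For almost every feasible $s$, $s$ yields unique subset predictions if and only if it is uniquely rationalizable.
\item Under A1(i) and A1(iii), almost every feasible SCR pins down every menu with at most $|\Omega|$ actions. In particular, under A1, almost every feasible SCR yields unique subset predictions.
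\end{enumerate}
\end{theorem}

Parts (i) and (ii) hold for every cost in the model. Part (i) is informative even if the agent does not optimize exactly. Whatever her utility, if her observed behavior loses at most $\eta$, then the predicted behavior $t$ loses at most $\eta/\epsilon$ in the submenu. The proof shows that passing from $y$ to $s$ in Lemma~\ref{lem:key} does not reduce volume.

For posterior separable costs, one can say exactly what happens in larger menus.

\begin{proposition}\label{prop:ps}
Suppose $\Omega$ is finite, $C$ is posterior separable, and A1(i) and A1(iii) hold. For almost every feasible $s$, a menu $B$ fails to be pinned down if and only if $|B|>|\Omega|$ and $\mu_0$ lies in the convex hull of $\{\mu^s_a:a\in B\}$.
\end{proposition}

Under mutual information, for instance, the convex hull condition holds on a nonempty open set of SCRs whenever $|B|>|\Omega|$. So the bound on menu size in Theorem~\ref{thm:finite}(iii) cannot be raised.

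\section{Discussion}

\paragraph{\emph{Measurement Error.}}
At the generic SCRs constructed for cases (a) and (b) of Theorem~\ref{thm:main}, the prediction is stable. Suppose $s^k\to s$ uniformly, $u^k$ rationalizes $s^k$, and $t^k\in\partial V_B(u^k)$. The proof shows that $u^k$ converges in norm to the only normalized utility rationalizing $s$, and that $t^k$ converges weak* to the prediction at $s$.

\paragraph{\emph{The Infinite-Slope Condition.}}
Read literally, LR's A2(iii) requires $d^+_pC(\delta_{\mu_0})=-\infty$ at every simple $p$ with a posterior whose density vanishes on a non-null event. This conflicts with A2(i). If $q$ is such a policy, then so is $p=\frac12q+\frac12\delta_{\mu_0}$, and convexity gives $d^+_pC(\delta_{\mu_0})\ge C(p)-C(q)>-\infty$. Their proof needs only the corresponding infinite-slope property of $\kappa$, which mutual information has, and I have read their theorem in that way. The cost in Theorem~\ref{thm:counter} has this property too. Differentiability is therefore the only hypothesis of their theorem that it lacks.

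\paragraph{\emph{Open Questions.}}
In case (c) of Theorem~\ref{thm:main}, I prove uniform density but not genericity. Also, for a prior that is not purely atomic, (b) and (c) are sufficient conditions only. I do not characterize the costs for which density holds under such a prior.

\begin{thebibliography}{99}\small
\bibitem[Benyamini and Lindenstrauss(2000)]{bl} Benyamini, Y. and J. Lindenstrauss. 2000. \emph{Geometric Nonlinear Functional Analysis}, vol.~1. American Mathematical Society.
\bibitem[Bloedel, Denti, and Pomatto(2026)]{bdp} Bloedel, A., T. Denti, and L. Pomatto. 2026. ``Modeling Information Acquisition: Divergences, Duality, and Discrete Choice.'' arXiv:2510.03482.
\bibitem[Borwein and Preiss(1987)]{bp} Borwein, J. and D. Preiss. 1987. ``A Smooth Variational Principle with Applications to Subdifferentiability and to Differentiability of Convex Functions.'' \emph{Transactions of the American Mathematical Society} 303:517--527.
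\bibitem[Caplin and Dean(2013)]{cd13} Caplin, A. and M. Dean. 2013. ``Behavioral Implications of Rational Inattention with Shannon Entropy.'' NBER working paper.
\bibitem[Caplin and Dean(2015)]{cd15} Caplin, A. and M. Dean. 2015. ``Revealed Preference, Rational Inattention, and Costly Information Acquisition.'' \emph{American Economic Review} 105:2183--2203.
\bibitem[Caplin, Dean, and Leahy(2022)]{cdl} Caplin, A., M. Dean, and J. Leahy. 2022. ``Rationally Inattentive Behavior: Characterizing and Generalizing Shannon Entropy.'' \emph{Journal of Political Economy} 130:1676--1715.
\bibitem[Collier(1976)]{collier} Collier, J. 1976. ``The Dual of a Space with the Radon--Nikodym Property.'' \emph{Pacific Journal of Mathematics} 64:103--106.
\bibitem[de Oliveira et al.(2017)]{ddmo} de Oliveira, H., T. Denti, M. Mihm, and K. Ozbek. 2017. ``Rationally Inattentive Preferences and Hidden Information Costs.'' \emph{Theoretical Economics} 12:621--654.
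\bibitem[de Oliveira and Mensch(2026)]{dm} de Oliveira, H. and J. Mensch. 2026. ``Posterior-Separable Costs and Menu Preferences.'' arXiv:2511.09424.
\bibitem[Denti(2022)]{denti} Denti, T. 2022. ``Posterior Separable Cost of Information.'' \emph{American Economic Review} 112:3215--3259.
\bibitem[Figalli(2017)]{figalli} Figalli, A. 2017. \emph{The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society.
\bibitem[Kristensen and Zhu(2026)]{kz} Kristensen, D. and R. Zhu. 2026. ``Identification of Rational Inattention-Additive Random Utility Models.'' arXiv:2611.14752.
\bibitem[Lipnowski and Ravid(2022)]{lr} Lipnowski, E. and D. Ravid. 2022. ``Predicting Choice from Information Costs.'' arXiv:2205.10434. Result numbers refer to the April 2023 version.
\bibitem[Mat\v{e}jka and McKay(2015)]{mm} Mat\v{e}jka, F. and A. McKay. 2015. ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model.'' \emph{American Economic Review} 105:272--298.
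\bibitem[Phelps(1993)]{phelps} Phelps, R. 1993. \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed. Springer.
\bibitem[Pomatto, Strack, and Tamuz(2023)]{pst} Pomatto, L., P. Strack, and O. Tamuz. 2023. ``The Cost of Information: The Case of Constant Marginal Costs.'' \emph{American Economic Review} 113:1360--1393.
\bibitem[Sims(2003)]{sims} Sims, C. 2003. ``Implications of Rational Inattention.'' \emph{Journal of Monetary Economics} 50:665--690.
\bibitem[Stegall(1978)]{stegall} Stegall, C. 1978. ``Optimization of Functions on Certain Subsets of Banach Spaces.'' \emph{Mathematische Annalen} 236:171--176.
\bibitem[Toland(1978)]{toland} Toland, J. 1978. ``Duality in Nonconvex Optimization.'' \emph{Journal of Mathematical Analysis and Applications} 66:399--415.
\end{thebibliography}

\appendix
\section{Proof Appendix}

\subsection{Section~\ref{sec:compare} Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
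(i) If some $s_a,s'_a$ were linearly independent, then \eqref{eq:mix}, strict monotonicity, and convexity would give
\[
\kappa(\tfrac12s+\tfrac12s')<C(\tfrac12p^s+\tfrac12p^{s'})\le\tfrac12\kappa(s)+\tfrac12\kappa(s'),
\]
contradicting optimality. Under the additional hypotheses, each $a\in B$ has $s_a\neq0$, so $s'_a=\theta_as_a$ for a scalar $\theta_a$. Then $\sum_{a\in B}(\theta_a-1)s_a=0$, and every $\theta_a$ equals one.

(ii) Independence on $B$ means that the Gram determinant $\det(\E[s_as_b])_{a,b\in B}$ is nonzero. This determinant is norm continuous, and it is a polynomial on each finite-dimensional affine set. If it is nonzero at $s^*\in\Dom$, it has finitely many zeros on each segment ending at $s^*$. For finite $\Omega$, its zero set in the affine hull of $\Dom$ is also null. This proves the first claim.

If $|B|\le|\Omega|$, full support lets us partition $\Omega$ into $|B|$ non-null events. The SCR that takes a different action of $B$ on each event is independent on $B$. So are all but finitely many points of the segment joining it to an interior SCR, and some of those points are feasible.
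\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $R_B(t,u)=0$, we have $R_B(t,v)=V_B(v)-V_B(u)-\pair{v-u}t$. Substituting this and \eqref{eq:Phi} gives \eqref{eq:key}. If $u$ minimizes $\Phi_y$, the right side of \eqref{eq:key} is at least $\epsilon R_B(t,v)\ge0$ for all $v$. Hence $s\in\partial V(u)$, and the left side equals $R_A(s,v)$.
\end{proof}

\subsection{Section~\ref{sec:main} Proofs}

I use two variational principles. The first is Theorem~2.6 of \citet{bp}, applied with an equivalent G\^ateaux smooth norm, which every separable Banach space has.

\begin{fact}\label{fact:bp}
Let $F$ be continuous and bounded below on a separable Banach space, and let $\epsilon>0$. There are a point $u$ and a function $\varphi$, G\^ateaux differentiable at $u$ with $\|\nabla\varphi(u)\|<\epsilon$, such that $u$ minimizes $F+\varphi$.
\end{fact}

The second is the theorem of \citet{stegall} for closed bounded convex sets with the Radon--Nikodym property. Both kinds of set below have that property \citep[Chapter~5]{bl}.

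\begin{fact}\label{fact:stegall}
Let $K$ be a nonempty closed bounded convex subset of a Banach space $X$. Suppose $K$ is weakly compact or $X$ is a separable dual space. Let $F:K\to\R$ be continuous and bounded below, and let $\epsilon>0$. Then some $z\in X^*$ with $\|z\|<\epsilon$ is such that $F-\pair{\cdot}{z}$ has a minimizer on $K$ to which every minimizing sequence converges in norm.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
By Lemma~\ref{lem:ind}(ii), it suffices to approximate an independent $y\in\Dom$. Take any $\epsilon\in(0,1)$ small enough that all SCRs within $2\epsilon$ of $y$ are independent. Let $g$ be the average of $V_B$ over all menus. Since $g\le V$,
\[
F(v):=V(v)-\epsilon g(v)-(1-\epsilon)\pair vy\ \ge\ (1-\epsilon)\big[V(v)-\pair vy\big]\ \ge\ -(1-\epsilon)\kappa(y).
\]
Let $u$ and $\varphi$ be given by Fact~\ref{fact:bp}. Choose any $t^B\in\partial V_B(u)$ for each menu $B$. Their average $\bar t$ belongs to $S\cap\partial g(u)$. Put
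\[
s=(1-\epsilon)y+\epsilon\bar t-\nabla\varphi(u).
\]
For each $v\in X$, minimality of $u$ gives
\[
V(u+\sigma v)-V(u)\ge\sigma\pair vs+o(\sigma)\quad\text{as }\sigma\downarrow0.
\]
Because $V$ is convex, $s\in\partial V(u)$. In particular $s$ is a feasible SCR. It is independent because $\|s-y\|<2\epsilon$, so Lemma~\ref{lem:ind}(i) gives $\partial V(u)=\{s\}$. Changing a single $t^B$ would change $s$. Hence every $\partial V_B(u)$ is a singleton.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case (c)]
Proposition~\ref{prop:all} applies by Lemma~\ref{lem:ind}(ii), and the interior SCRs are open and dense in $\Dom$. So it suffices to show that at most one $u\in X$ rationalizes an interior $s$. This is the necessity half of LR's first-order condition, which I verify without their finiteness assumption.

Let $c$ witness iterative differentiability at $p^s$, put $z_a=\nabla c_{\mu^s_a}$, and let $u$ rationalize $s$. For interior $t$ and $\tau\in(0,1)$, optimality and \eqref{eq:mix} give
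\[
\tau\pair u{t-s}\le C\big((1-\tau)p^s+\tau p^t\big)-C(p^s).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ yields
\begin{equation}\label{eq:foc}
\pair u{t-s}\le\sum_a\big[p^t_a\,c(\mu^t_a)-p^s_a\,c(\mu^s_a)\big].
\end{equation}
Now take $t=s+\sigma(s'-s)$, with $s'$ interior and $\sigma\downarrow0$. Then
\[
\mu^t_a=\mu^s_a+\sigma\,(p^{s'}_a/p^t_a)\,(\mu^{s'}_a-\mu^s_a),
\]
so $c(\mu^t_a)=\int z_a\,d\mu^t_a+o(\sigma)$. The right side of \eqref{eq:foc} is therefore $\sigma\sum_a\E[z_a(s'_a-s_a)]+o(\sigma)$. It follows that $\sum_a\E[(u_a-z_a)(s'_a-s_a)]\le0$ for all $s'$ in a neighborhood of $s$. This forces $u_a=z_a-z_{a_0}$ for every $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, cases (a) and (b)]
There are finitely many menus, and the interior of $\Dom$ is a Baire space. So it suffices to fix $B$ and find a dense $G_\delta$ set of interior SCRs that pin down $B$.

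\emph{Step 1: Localization.} Let $s^0$ be interior and independent. Take $r>0$ so small that the open ball of radius $2r$ around $s^0$ consists of independent feasible SCRs, and $\kappa$ is bounded on it. In case (b), require also that it lie in the neighborhood given by the definition. Let $O$ be the open ball of radius $r$ around $s^0$. Let $K$ be the closed convex hull of the utilities that rationalize some member of $O$.

Suppose $u$ rationalizes $s\in O$. For $a\ne a_0$ and an event $D$, let $h\in X^*$ equal $r\one_D\operatorname{sign}(u_a)$ in coordinate $a$ and zero in the others. Then
\[
r\,\E[\one_D|u_a|]=\pair uh\le\kappa(s+h)-\kappa(s).
\]
Taking $D=\Omega$ shows that $K$ is bounded. In case (b), the inequality shows that $K$ is uniformly integrable, so it is weakly compact by the Dunford--Pettis theorem. In case (a), $X$ is finite-dimensional or isometric to $\ell^1$, so it is a separable dual.

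Rationalizable SCRs are dense in $O$ by LR's Proposition~1. So $K$ is nonempty, and Fact~\ref{fact:stegall} applies to it. For $s,s'\in O$,
\begin{equation}\label{eq:cont}
\sup_{v\in K}|R_A(s,v)-R_A(s',v)|\le|\kappa(s)-\kappa(s')|+\|s-s'\|\sup_{v\in K}\|v\|.
\end{equation}
Thus $s\mapsto\inf_{v\in K}R_A(s,v)$ is continuous on $O$ and vanishes on a dense subset. Therefore
\begin{equation}\label{eq:inf}
\inf_{v\in K}R_A(s,v)=0\quad\text{for all }s\in O.
\end{equation}

Give $K\times S$ the sum of the norm metric on $K$ and a metric for the weak* topology on $S$. For $s\in O$ and $\delta>0$, define the nonempty set
\[
\Gamma(s,\delta)=\{(v,t)\in K\times S:\ R_A(s,v)<\delta,\ t\in\partial V_B(v)\}.
\]
Let $O_n$ be the set of $s\in O$ for which some $\Gamma(s,\delta)$ has diameter below $1/n$. By \eqref{eq:cont}, $\Gamma(s',\delta/2)\subseteq\Gamma(s,\delta)$ for all $s'$ near $s$. Hence $O_n$ is open.

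\emph{Step 2: $\bigcap_nO_n$ is dense in $O$.} Fix $y^0\in O$, and take any $\epsilon>0$ such that the ball of radius $2\epsilon$ around $y^0$ lies in $O$. Fact~\ref{fact:stegall} gives $y$ with $\|y-y^0\|<\epsilon$, and a minimizer $u$ of $\Phi_y$ on $K$ to which all minimizing sequences converge.

Take any $t\in\partial V_B(u)$ and put $s=y+\epsilon t$. Then $\|s-y^0\|<2\epsilon$, so $s\in O$. By \eqref{eq:key},
\begin{equation}\label{eq:dom}
R_A(s,v)-R_A(s,u)\ge\Phi_y(v)-\Phi_y(u)\ge0\quad\text{for all }v\in K.
\end{equation}
With \eqref{eq:inf}, this gives $R_A(s,u)=0$. Since $s$ is independent, $\partial V(u)=\{s\}$ by Lemma~\ref{lem:ind}(i). Since $t$ was arbitrary, $\partial V_B(u)=\{t\}$.

Now let $(v^k,t^k)\in\Gamma(s,1/k)$. By \eqref{eq:dom}, $(v^k)$ is a minimizing sequence for $\Phi_y$, so $v^k\to u$ in norm. Because $\kappa$ is weak* lower semicontinuous, every weak* limit point of $(t^k)$ lies in $\partial V_B(u)$. Compactness of $S$ then gives $t^k\to t$. So the diameter of $\Gamma(s,1/k)$ tends to zero, and $s\in\bigcap_nO_n$.

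\emph{Step 3: Each $s\in\bigcap_nO_n$ pins down $B$.} Choose $(v^k,t^k)\in\Gamma(s,1/k)$. The sequence $(v^k)$ is Cauchy, and its limit rationalizes $s$. Moreover, every utility $v$ that rationalizes $s$ lies in $K$. So each pair $(v,t)$ with $s\in\partial V(v)$ and $t\in\partial V_B(v)$ belongs to every $\Gamma(s,\delta)$. There is thus exactly one such pair. The inclusion $\Gamma(s',\delta/2)\subseteq\Gamma(s,\delta)$ also gives the stability described in the Discussion.

\emph{Step 4: Patching.} Take a maximal family of pairwise disjoint balls $O$ as in Step~1. Independent interior SCRs are dense in $\Dom$, and each is the center of arbitrarily small balls of this kind. So the union of the family is dense. By disjointness, $\bigcup_O\bigcap_nO_n=\bigcap_n\bigcup_OO_n$. This is the required dense $G_\delta$ set.
\end{proof}

\subsection{Section~\ref{sec:counter} Proofs}

Let $\Omega'$ be the set of states that are not atoms, so $\mu_0(\Omega')>0$. Choose a Borel function $w$ that vanishes off $\Omega'$ and is uniformly distributed on $[1,2]$ conditional on $\Omega'$. For $x\ge0$, let $N(x)=\operatorname{ess\,sup}(wx)$. Define $C(p)=\int c\,dp$, where
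\[
c(\mu)=\E[x\log x]+N(x)\quad\text{if }\mu\text{ has density }x,
\]
and $c(\mu)=\infty$ if $\mu$ has no density.

As a function of the density, $c$ is convex and $L^1$ lower semicontinuous, hence weakly lower semicontinuous. The densities in a sublevel set of $c$ are uniformly integrable, so they form a weakly compact set. The corresponding set of posteriors is then weak* compact, which shows that $c$ is lower semicontinuous. Also, $c$ is nonnegative, finite at bounded densities, and strictly convex where finite. By Jensen's inequality, $C$ is strictly monotone. Thus $C$ satisfies the standing assumptions and A1, and it is finite at simple policies. Its indirect cost is
\[
\kappa(t)=I(t)+\sum_aN(t_a),\qquad I(t)=\sum_{a:\,p^t_a>0}\E[t_a\ell^t_a],\qquad \ell^t_a=\log(t_a/p^t_a),
\]
where $I$ is mutual information. Let $M^t_a=\{wt_a=N(t_a)\}$. A \emph{density on} an event is a nonnegative function with mean one that vanishes off the event.

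\begin{lemma}\label{lem:kink}
Suppose $t\in S_B$ has $p^t_a>0$ for all $a\in B$.
\begin{enumerate}[(i)]
\item If $t$ is optimal in $B$ for $v$, then each $\ell^t_a$ with $a\in B$ is integrable, and
\[
v_a=\lambda+\ell^t_a+wf_a\quad(a\in B)
\]
for integrable $\lambda$ and $f_a$ such that $\min_{a\in B}f_a=0$, $f_a$ vanishes off $M^t_a\subseteq\Omega'$, and $\E[f_a]\le1$. If also $\sum_aN(t_a)>2$, then $\E[f_a]=1$ for all $a\in B$.
\item If each $\ell^t_a$ is integrable and each $f_a$ is a density on $M^t_a$, then $t$ is optimal in $B$ for the utility $(\ell^t_a+wf_a)_{a\in B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply monotone convergence to the difference quotients of $x\log x$. For $t'\in S_B$, this gives
\[
d^+_tI(t')=\sum_{a\in B}\E[(t'_a-t_a)\ell^t_a]\in[-\infty,\infty).
\]
When $t'$ is uniform on $B$, the derivative is $-\infty$ unless every $\ell^t_a$ is integrable. The rest of the objective is Lipschitz. So optimality of $t$ implies integrability, and in particular $t_a>0$ almost surely. Given integrability, put $z_a=v_a-\ell^t_a$. By convexity of $I$ and $N$, $t$ is optimal if and only if
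\begin{equation}\label{eq:vi}
\sum_{a\in B}\E[z_a(t'_a-t_a)]\le\sum_{a\in B}\big[N(t'_a)-N(t_a)\big]\quad\text{for all }t'\in S_B.
\end{equation}
Part (ii) follows, because $\E[wf_at'_a]\le N(t'_a)$, with equality at $t'=t$.

For (i), let $\lambda=\min_{b\in B}z_b$, $n_a=N(t_a)>0$, and $r_a=n_a-wt_a\ge0$. Then $M^t_a=\{r_a=0\}\subseteq\Omega'$. Suppose that $z_a>z_b$ and $r_a>0$ on a non-null event. For some $\delta>0$, the inequalities $r_a\ge2\delta$ and $t_b\ge\delta$ hold on a non-null part of it. Moving probability $\delta$ from $b$ to $a$ on that part raises no $N$ term, and so violates \eqref{eq:vi}. Hence $z_a-\lambda$ vanishes off $M^t_a$. Define $f_a=(z_a-\lambda)/w$ on $\Omega'$ and $f_a=0$ elsewhere.

It remains to bound $\E[f_a]$. Since $\sum_bn_b\ge N(\one)=2$, the function $r=\sum_br_b=\sum_bn_b-w$ is positive almost surely. For an event $D\subseteq\Omega'$ and a scalar $\sigma$, let $t'=t$ off $D$, and on $D$ let
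\[
t'_b=t_b+\frac{\sigma}{w}\Big(\one_{b=a}-\frac{r_b}{r}\Big),
\quad\text{so that}\quad
wt'_b=n_b+\sigma\one_{b=a}-r_b\Big(1+\frac\sigma r\Big).
\]
The functions $t'_b$ sum to one, and $|t'_b-t_b|\le|\sigma|$. Because $f_br_b=0$, the left side of \eqref{eq:vi} equals $\sigma\E[f_a\one_D]$.

First take $\sigma>0$ and $D=\Omega'\cap\{\min_{b\in B}t_b\ge\sigma\}$. Then $t'\in S_B$ and $N(t'_b)\le n_b+\sigma\one_{b=a}$. So \eqref{eq:vi} gives $\E[f_a\one_D]\le1$. Letting $\sigma\downarrow0$ yields $\E[f_a]\le1$.

Next suppose $\sum_bn_b>2$. Take $D=\{wt_a\ge n_a/2\}$, which contains $M^t_a$, and take $\sigma<0$ with $|\sigma|\le\min\{n_a/4,\ \sum_bn_b-2\}$. Only $t_a$ is reduced, and $t_a\ge n_a/4$ on $D$, so $t'\in S_B$. We have $1+\sigma/r\ge0$ on $D$ and $wt_a\le n_a+\sigma$ off $D$. So again $N(t'_b)\le n_b+\sigma\one_{b=a}$. Now \eqref{eq:vi} reads $\sigma\E[f_a]\le\sigma$, that is, $\E[f_a]\ge1$.
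\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $T$ be the set of $s\in S$ with $p^s_a>0$ for all $a$ and $\sum_aN(s_a)>2$. It is weak* open in $S$, because $N$ is weak* lower semicontinuous. It is also weak* dense. Indeed, any SCR can be moved into $T$ by prescribing a different action on each of $|A|$ disjoint, non-null, arbitrarily rare events inside $\{w>3/2\}$. So it suffices to show that no $s\in T$ yields unique subset predictions.

Suppose some $s\in T$ does. Then $s$ is rationalizable. By Lemma~\ref{lem:kink}(i), each $\ell^s_a$ is integrable and each $M^s_a\subseteq\Omega'$ is non-null. By Lemma~\ref{lem:kink}(ii), the utility $u^f=(\ell^s_a+wf_a)_{a\in A}$ rationalizes $s$ whenever each $f_a$ is a density on $M^s_a$.

Fix distinct actions $a,b$, and let $t$ be the prediction for the menu $\{a,b\}$. It is optimal in that menu for every $u^f$. Below, $f_a$ and $f_b$ are the uniform densities on disjoint non-null events $D_a\subseteq M^s_a$ and $D_b\subseteq M^s_b$. Since $\Omega'$ has no atoms, these events can be arbitrarily rare, and $D_a$ can be chosen inside any non-null part of $M^s_a$.

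\emph{Step 1: $t$ uses both actions.} Suppose instead that $t_a=\one$; the other case is symmetric. For small $\sigma>0$, choose $D_a$ and $D_b$ with probability below $\sigma$ and with $D_a\subseteq\{w\le2-\sigma\}$. Let $D=D_b\cup\{w>2-\sigma\}$. Let $x$ equal $1/w$ on $D$ and zero elsewhere, and consider $t'_b=\sigma x$ and $t'_a=\one-\sigma x$. Then
\[
N(t'_a)+N(t'_b)\le(2-\sigma)+\sigma=N(\one).
\]
Mutual information is convex and is bounded by the entropy of the action. So $I(t')\le\sigma H(\E[x])$, where $H$ is binary entropy. Also $\E[wf_bx]=1$ and $\E[wf_ax]=0$. The gain from replacing $t$ by $t'$ under $u^f$ is therefore at least
\[
\sigma\big\{1+\E[(\ell^s_b-\ell^s_a)x]-H(\E[x])\big\}.
\]
Since $\mu_0(D)\le2\sigma$, the term in braces tends to one as $\sigma\downarrow0$. This contradicts optimality of $t$.

\emph{Step 2: Restrictions on $t$.} Define
\[
\psi=(\ell^s_a-\ell^s_b-\ell^t_a+\ell^t_b)/w\quad\text{on }\Omega',
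\]
and $\psi=0$ elsewhere. This function does not depend on $f$. Apply Lemma~\ref{lem:kink}(i) to $t$ and $u^f$. It shows that $\psi$ is integrable, and it gives functions $g_a,g_b$ with $\min\{g_a,g_b\}=0$ and $g_a-g_b=\psi+f_a-f_b$. Moreover $\E[g_a]\le1$, and $g_a$ vanishes off $M^t_a$. Thus $g_a=(\psi+f_a-f_b)^+$, and
\[
1\ge\E[g_a]\ge1+\E[\psi\one_{D_a}]+\E[\psi^+\one_{\Omega\setminus(D_a\cup D_b)}].
\]
Letting the probabilities of $D_a$ and $D_b$ vanish gives $\E[\psi^+]=0$. Exchanging $a$ and $b$ gives $\E[\psi^-]=0$. So $\psi=0$ and $g_a=f_a$. Every admissible $D_a$ therefore lies in $M^t_a$, up to a null set. Hence $M^s_a\subseteq M^t_a$, up to a null set.

\emph{Step 3: The restrictions are inconsistent.} Define the positive constants
\[
k_{ab}=\frac{p^s_b\,p^t_a}{p^s_a\,p^t_b},\qquad\beta_{ab}=N(t_a).
\]
The ordered pairs $(a,b)$ and $(b,a)$ share the same $t$, so $k_{ab}k_{ba}=1$. The equation $\psi=0$ says that $s_b/s_a=k_{ab}\,t_b/t_a$ on $\Omega'$. On $M^s_a$, we have $t_a=\beta_{ab}/w$ and $s_a=N(s_a)/w$. Summing $s_b/s_a$ over all $b\ne a$ gives
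\[
\frac{w}{N(s_a)}-1=\sum_{b\ne a}k_{ab}\Big(\frac{w}{\beta_{ab}}-1\Big)\quad\text{almost surely on }M^s_a.
\]
Both sides are affine in $w$, and $w$ is not almost surely constant on $M^s_a$. So the intercepts agree: $\sum_{b\ne a}k_{ab}=1$ for every $a$. Because $|A|\ge3$, every $k_{ab}$ is strictly below one. This contradicts $k_{ab}k_{ba}=1$.
\end{proof}

\subsection{Section~\ref{sec:finite} Proofs}

For a convex $F:\R^d\to\R$, write $\partial F(Z)=\bigcup_{u\in Z}\partial F(u)$. The next fact follows from superadditivity of the Monge--Amp\`ere measure \citep[Lemma~2.9]{figalli}.

\begin{fact}\label{fact:ma}
If $F,G:\R^d\to\R$ are convex and $Z$ is Borel, then $\operatorname{vol}\partial(F+G)(Z)\ge\operatorname{vol}\partial F(Z)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Identify $X$ with $X^*$, using the pairing as an inner product. The origin is the SCR that always takes $a_0$, which is feasible. So the affine hull of $\Dom$ is a linear subspace. Values, regrets, and optimal sets depend on a utility only through its projection onto this subspace. We may therefore take the subspace to be all of $X=\R^d$.

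(i) Let $F=V-\epsilon V_B$, and let $W$ be the largest convex function below $F$. Since $(1-\epsilon)V\le W\le F$, the function $W$ is finite and continuous. Hence the contact set $Z=\{W=F\}$ is closed. A point $u$ minimizes $\Phi_y=F-\pair\cdot y$ if and only if $u\in Z$ and $y\in\partial W(u)$, because an affine function lies below $F$ exactly when it lies below $W$.

Suppose $y=(1-\epsilon)s'$, with $s'$ in the interior of $\Dom$. Then $\kappa$ is bounded by some $m$ on a closed ball of some radius $r>0$ around $s'$. So
\[
\Phi_y(v)\ge(1-\epsilon)\big[V(v)-\pair v{s'}\big]\ge(1-\epsilon)(r|v|-m),
\]
and $\Phi_y$ has a minimizer. Thus $\partial W(Z)\supseteq(1-\epsilon)\operatorname{int}\Dom$. By Fact~\ref{fact:ma}, the $\sigma$-compact set $G_\epsilon=\partial(W+\epsilon V_B)(Z)$ satisfies
\[
\operatorname{vol}G_\epsilon\ge(1-\epsilon)^d\operatorname{vol}\Dom.
\]
By the sum rule for subdifferentials, each $s\in G_\epsilon$ equals $y+\epsilon t$ for some $u\in Z$, $y\in\partial W(u)$, and $t\in\partial V_B(u)$. This $u$ minimizes $\Phi_y$. Lemma~\ref{lem:key} shows that $u$ rationalizes $s$, so $G_\epsilon\subseteq\Dom$. The same lemma gives the regret bound.

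For the remaining parts, let $v$ be any utility that rationalizes this $s$. The left side of \eqref{eq:key} is then zero. So $v$ also minimizes $\Phi_y$, and $R_B(t,v)=0$. Applying Lemma~\ref{lem:key} at $v$ gives
\begin{equation}\label{eq:copy}
t\in\partial V_B(v),\qquad s+\epsilon(t'-t)\in\partial V(v)\quad\text{for all }t'\in\partial V_B(v).
\end{equation}
The set $\bigcup_{k\ge2}G_{1/k}$ has full measure in $\Dom$, and there are finitely many menus. So almost every feasible $s$ is rationalizable and admits, for each $B$, a pair $(t,\epsilon)$ such that \eqref{eq:copy} holds for all rationalizing $v$.

(ii) Pinning down $A$ implies unique rationalizability. Conversely, $\kappa$ is differentiable at almost every feasible $s$, and then only one $v\in\R^d$ rationalizes $s$. If such an $s$ is uniquely rationalizable, then $\partial V(v)=\{s\}$. So \eqref{eq:copy} forces $\partial V_B(v)=\{t\}$.

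(iii) Let $|B|\le|\Omega|$. By Lemma~\ref{lem:ind}(ii), almost every feasible $s$ is independent on $B$. The SCRs $s$ and $s+\epsilon(t'-t)$ in \eqref{eq:copy} agree outside $B$. By Lemma~\ref{lem:ind}(i) they are equal, so $t'=t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ps}]
Let $n=|\Omega|$. By Theorem~\ref{thm:finite}(iii), only menus with $|B|>n$ remain. Write $\kappa(s)=\sum_ah(s_a)$, where $h(x)=\E[x]\,c(x\mu_0/\E[x])$ and $h(0)=0$. The function $h$ is convex and positively homogeneous on $\R^\Omega_+$.

Almost every feasible $s$ is interior and satisfies \eqref{eq:copy}. For almost every such $s$, $h$ is differentiable at each $s_a$, because the affine map $s\mapsto s_a$ from $X^*$ to $\R^\Omega$ is onto. Finally, any $n$ of the vectors $\one,(s_a)_{a\in A}$ are linearly independent for almost every $s$. Indeed, $|A|>n$ lets any $n$ components of $s$ vary freely, so the relevant determinants are nonzero polynomials. Fix $s$ with all these properties.

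Up to an action-independent term, the only utility rationalizing $s$ is $v_a=\nabla h(s_a)$, with gradients taken for the inner product $\E[xy]$. Homogeneity and convexity give
\[
\pi_a(x):=\E[v_ax]-h(x)\le0,
\]
with equality on the ray through $s_a$. An SCR $t$ earns $\sum_a\pi_a(t_a)$, so the value of the grand menu is zero. Let
\[
\Theta=\Big\{\theta\in\R^B_+:\ \sum_{a\in B}\theta_as_a=\one\Big\}.
\]
This set is nonempty exactly when $\mu_0$ lies in the convex hull of $\{\mu^s_a:a\in B\}$.

Suppose $\Theta$ is nonempty. Each $\theta\in\Theta$ defines an SCR $(\theta_as_a)_{a\in B}$ that earns zero, and so is optimal in $B$. By the independence property of $s$, $\theta$ has at least $n$ positive coordinates. Choose $n$ of them; the corresponding $s_a$ span $\R^\Omega$. Since $|B|>n$, we can slightly raise another coordinate and adjust those $n$ so as to remain in $\Theta$. Thus $B$ is not pinned down.

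Conversely, suppose $B$ is not pinned down. Then \eqref{eq:copy} holds with some $t'\ne t$. Pick $a$ with $t'_a\ne t_a$. By Lemma~\ref{lem:ind}(i) in the grand menu, $t'_a-t_a$ is a multiple of $s_a$. By the same lemma in $B$, $t_a$ and $t'_a$ are linearly dependent. So both are multiples of $s_a$. The midpoint $t^*$ of $t$ and $t'$ is optimal in $B$, and $t^*_a$ is a positive multiple of $s_a$. Hence $\pi_a$ has value zero and gradient zero at $t^*_a$.

For $b\in B\setminus\{a\}$, moving $\sigma t^*_b$ from $b$ to $a$ changes the payoff by $-\sigma\pi_b(t^*_b)+o(\sigma)$. Optimality forces $\pi_b(t^*_b)=0$. So $t^*$ earns zero and is optimal in the grand menu. By Lemma~\ref{lem:ind}(i), each $t^*_b$ is a multiple of $s_b$, and $\Theta$ is nonempty.
\end{proof}

\end{document}
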